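\documentclass[12pt]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fl}{f_{\lambda,\mu}}
\newcommand{\HS}{\mathrm{HS}}

\title[Optimal online learning with $\beta$-mixing sequences]{Optimal Learning Rates for Online Regularized Algorithms in RKHS with $\beta$-Mixing Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Markov chain, Mixing coefficients, Minimax rates, Online learning, Time reversal, Reproducing kernel Hilbert spaces}
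\subjclass[2020]{62G08, 62L20, 62C20, 60J20, 68Q32}

\begin{document}

\begin{abstract}
We determine how fast the online regularized algorithm in a reproducing kernel Hilbert space (RKHS) learns the regression function from dependent data. For $\beta$-mixing inputs with conditionally independent labels, we find the minimax rate for every decay of the mixing coefficients and every noise level. The averaged algorithm attains it up to a constant, without skipping observations. Dependence does not reduce the effective sample size in this model; it only imposes a floor on the regularization parameter. With source exponent $\nu$, capacity exponent $s$ and $\beta_t\le t^{-k}$, the rate is $n^{-\nu/(2\nu+s)}+n^{-\nu k/(k+1)}$. For general exponentially mixing Markov chains, the best exponent over all monotone step sizes is $\nu/\max\{2\nu+s,\nu+1\}$, which is worse than for independent data exactly when $\nu+s<1$. For martingale difference noise, reading the sample backwards removes this loss.
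\end{abstract}
\maketitle

\section{Introduction}
Let $\HK$ be the RKHS of a Mercer kernel $K$, and let the learning sequence be generated by
\begin{equation}\label{eq:alg}
f_{t+1}=f_t-\gamma_t\bigl((f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\bigr),\qquad f_1=0,
\end{equation}
with step sizes $\gamma_t$ and regularization parameters $\lambda_t$. Smale and Yao~\cite{SY} studied this recursion with constant $\lambda_t$. Varying $\lambda_t$ were used by Smale and Zhou~\cite{SZ09} and by Tarr\`es and Yao~\cite{TY}. We suppose that the observations $z_t=(x_t,y_t)$ form a strictly stationary sequence with marginal law $\rho$. We measure the distance to the regression function $f_\rho$ in the $L^2$ norm $\|\cdot\|_\rho$ of the input distribution $\mu$.

Roy and Saminger-Platz~\cite{RS1,RS2}, taking up a question of Ying and Zhou~\cite{YZ}, analyzed Eq.~\eqref{eq:alg} along a Markov chain. For a fixed $\lambda$ they bound the distance from $f_t$ to the regularized minimizer $\fl$. Their bound has the same order in $t$ as for independent data if the mixing coefficients decay exponentially, or like $t^{-k}$ with $k>1$. To learn $f_\rho$ one has to let $\lambda$ tend to zero. For independent data this gives the rate $n^{-\nu/(2\nu+s)}$ when $2\nu+s>1$, where $\nu\in(0,1]$ and $s\in(0,1]$ are the source and capacity exponents \cite{CDV,DB}. We ask when this rate survives dependence, what replaces it otherwise, and whether the online algorithm attains the best possible rate.

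Our main result concerns dependent inputs whose labels are conditionally independent. This includes the noiseless copula-based model of \cite[Section~9]{RS1}. Put
\[
\ell_n=\min_{1\le m\le n}\max\{m/n,\beta_m\},
\]
and let $\cN(\lambda)$ be the effective dimension. For every $\lambda\in[\ell_n,1]$ and an explicit schedule in Eq.~\eqref{eq:alg}, a weighted average $\bar f_n$ of the iterates satisfies
\begin{equation}\label{eq:intro}
\E\|\bar f_n-f_\rho\|_\rho\le C\Bigl(\|\fl-f_\rho\|_\rho+\sigma\sqrt{\cN(\lambda)/n}\Bigr).
\end{equation}
Here $\sigma$ is the noise level and $C$ is an absolute constant. Thus the mixing coefficients enter only through the restriction $\lambda\ge\ell_n$. We show that no estimator avoids the cost of this restriction, and so obtain the minimax rate for every decay of $\beta_t$. For $\beta_t\le t^{-k}$, the rate of independent data is attainable if and only if $k\ge1/(2\nu+s-1)$. Summability of the coefficients is therefore neither necessary nor sufficient.

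For a general Markov chain $(z_t)$ the noise may influence later inputs, and the answer changes. Under exponential mixing, the best exponent that Eq.~\eqref{eq:alg} can reach with monotone step sizes, arbitrary regularization and convex averaging is
\[
\frac{\nu}{\max\{2\nu+s,\ \nu+1\}}.
\]
When $\nu+s<1$ the algorithm loses a power of $n$, even if observations two steps apart are independent. The loss depends on the direction of time. We give a fixed problem on which every such forward pass has error at least $n^{-1/3}$, while one backward pass has error $n^{-1/2}$, both up to logarithms.

For batch methods, much is known about learning from mixing data; see Sun and Wu~\cite{SW} and the survey in \cite{RS1}. Simchowitz \emph{et al.}~\cite{SMTJR} showed for linear systems that a lower bound on the empirical covariance can replace mixing. Ziemann and Tu~\cite{ZT} and Ziemann \emph{et al.}~\cite{ZTPM} moved the effect of mixing into a burn-in or higher order term, for empirical risk minimization over classes on which the $L^2$ norm controls stronger norms. Deb and Mukherjee~\cite{DM} found that empirical risk minimization over large classes can keep its rate under nonsummable coefficients. Kachaiev \emph{et al.}~\cite{KVR,KBVR} treat kernel ridge regression along a trajectory under geometric convergence conditions. To our knowledge, the minimax rate in Theorem~\ref{thm:minimax} was not known even for batch estimators.

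For online methods, the sharpest results on dependent data are finite-dimensional; see Mou \emph{et al.}~\cite{MPWB} and Shen \emph{et al.}~\cite{SZZ}. Nagaraj \emph{et al.}~\cite{NWBJN} separated independent from dependent noise in least squares with Markov data, and showed that a constant step size produces a bias. Huo \emph{et al.}~\cite{HCX} showed that this bias is of the order of the step size and vanishes for conditionally independent noise. In a fixed dimension the bias disappears as the steps decrease. Our lower bound shows that in an RKHS it conflicts with the large steps needed for small eigenvalues. The idea of reversing the order of the data is taken from Kowshik \emph{et al.}~\cite{KNJN}, who analyze it for stable linear systems, using buffers separated by gaps.

The proof of Eq.~\eqref{eq:intro} rests on one energy estimate, which uses mixing only through a lower bound on conditional covariances. Its device of freezing the iterate over a block is classical; compare Guo~\cite{Guo} and Agarwal and Duchi~\cite{AD}. We apply the estimate twice. Applied to the algorithm, it bounds the bias. Applied to the adjoint recursion, which runs backwards in time, it bounds the variance. The second application is possible because the $\beta$-mixing coefficients are unchanged by time reversal.

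The paper is arranged as follows. Sections~\ref{sec:mixing} and~\ref{sec:setting} fix the notation and the schedule, and Section~\ref{sec:main} states the main results. The energy estimate is proved in a general Hilbert space in Section~\ref{sec:hilbert} and applied in Section~\ref{sec:proofs}. Section~\ref{sec:general} treats general Markov chains, and Section~\ref{sec:examples} gives two examples.

\section{Mixing coefficients and the regularization floor}\label{sec:mixing}
We refer to Bradley~\cite{Bradley} for the facts recalled here. For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let
\begin{align*}
\beta(\mathcal A,\mathcal B)&=\sup\tfrac12\sum_{i,j}\bigl|\mathbb P(A_i\cap B_j)-\mathbb P(A_i)\mathbb P(B_j)\bigr|,\\
\phi(\mathcal A,\mathcal B)&=\sup\bigl\{|\mathbb P(B\mid A)-\mathbb P(B)|:A\in\mathcal A,\ \mathbb P(A)>0,\ B\in\mathcal B\bigr\}.
\end{align*}
The first supremum is over finite partitions $\{A_i\}\subset\mathcal A$ and $\{B_j\}\subset\mathcal B$. For a strictly stationary sequence $(z_t)_{t\in\mathbb Z}$ in a standard Borel space, $\beta_t$ and $\phi_t$ denote these quantities for $\sigma(z_i:i\le0)$ and $\sigma(z_i:i\ge t)$. They are nonincreasing, and $\beta_t\le\phi_t$. For a Markov chain one may use $\sigma(z_0)$ and $\sigma(z_t)$ instead.

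We need one property. Let $\mathcal A$ be generated by variables with indices at most $t-m$, or by variables with indices at least $t+m$. Since $\beta(\cdot,\cdot)$ is symmetric, in both cases
\begin{equation}\label{eq:tv}
\E\sup_{S}\bigl|\mathbb P(z_t\in S\mid\mathcal A)-\mathbb P(z_t\in S)\bigr|=\beta(\mathcal A,\sigma(z_t))\le\beta_m .
\end{equation}

\begin{definition}
A \textbf{mixing profile} is a nonincreasing sequence $B=(B_t)_{t\ge1}$ in $[0,1]$. A stationary sequence has profile $B$ if $\beta_t\le B_t$ for all $t\ge1$. The \textbf{floor} of $B$ at sample size $n$ is
\[
\ell_n=\min_{1\le m\le n}\max\{m/n,B_m\}\in[1/n,1].
\]
\end{definition}

For independent data we can take $\ell_n=1/n$. An exponentially decaying profile has $\ell_n=\mathcal O(n^{-1}\log n)$, and $B_t=t^{-k}$ has $\ell_n\asymp n^{-k/(k+1)}$.

\section{The online learning algorithm and its schedule}\label{sec:setting}
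Let $X$ be a compact metric space and $K$ a Mercer kernel on $X$, scaled so that $K(x,x)\le1$. We assume that $\E y_t^2<\infty$, and write $f_\rho(x)=\E[y_t\mid x_t=x]$ and $\varepsilon_t=y_t-f_\rho(x_t)$. On $\HK$ define
\[
T_xf=f(x)K_x,\qquad T=\int_XT_x\,d\mu(x).
\]
Then $0\preceq T_x\preceq I$, $\operatorname{tr}T\le1$ and $\langle Tf,f\rangle_K=\|f\|_\rho^2$. The operator $T$ has the same nonzero eigenvalues as the integral operator $T_{K,\mu}$ of $K$ on $L^2(\mu)$. The effective dimension is $\cN(\lambda)=\operatorname{tr}\bigl(T(T+\lambda I)^{-1}\bigr)$.

The minimizer $\fl$ of $\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2$ over $\HK$ satisfies
\begin{equation}\label{eq:euler}
\lambda\langle\fl,f\rangle_K=\langle f_\rho-\fl,f\rangle_\rho\qquad\text{for all }f\in\HK.
\end{equation}
To state rates we use the source and capacity conditions
\begin{equation}\label{eq:sc}
f_\rho=T_{K,\mu}^\nu g\ \text{ with }\|g\|_\rho\le1,\qquad\cN(\lambda)\le3\lambda^{-s}\ \text{ for }0<\lambda\le1,
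\end{equation}
where $\nu,s\in(0,1]$. The constants $1$ and $3$ are chosen for convenience. The source condition gives $\|\fl-f_\rho\|_\rho\le\lambda^\nu$, because $\lambda u^\nu/(u+\lambda)\le\lambda^\nu$ for $u\ge0$.

Given $n$ and $\lambda\in[1/n,1]$, we run Eq.~\eqref{eq:alg} with
\begin{equation}\label{eq:schedule}
\gamma_t=\gamma=\frac1{16n\lambda},\qquad\lambda_t=\frac1{\gamma(t+1)},\qquad\text{and output}\quad\bar f_n=\frac2{n(n+1)}\sum_{t=1}^nt\,f_t .
\end{equation}
The update is then $f_{t+1}=\frac t{t+1}f_t-\gamma(f_t(x_t)-y_t)K_{x_t}$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants, which may change from line to line.

\section{Optimal learning rates for $\beta$-mixing inputs}\label{sec:main}
Our condition on the noise refers to the later observations.

\begin{assumption}\label{as:noise}
For $1\le t\le n$, almost surely,
\[
\E[\varepsilon_t\mid x_t,z_{t+1},\dots,z_n]=0,\qquad\E[\varepsilon_t^2\mid x_t,z_{t+1},\dots,z_n]\le\sigma^2 .
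\]
\end{assumption}

This holds if, given the whole input sequence, the labels are independent and $y_t$ has law $\rho(\cdot\mid x_t)$ with variance at most $\sigma^2$. In particular, it holds with $\sigma=0$ if $y_t=f_\rho(x_t)$.

\subsection{The upper bound on $\|\bar f_n-f_\rho\|_\rho$}
The first theorem needs no Markov property, no source or capacity condition, and no bound on the labels.

\begin{theorem}\label{thm:main}
Let $(z_t)$ be strictly stationary and satisfy Assumption~\ref{as:noise}, and let the inputs $(x_t)$ have profile $B$. For $\lambda\in[1/n,1]$ put $\Gamma=1+B_{\lceil n\lambda\rceil}/\lambda$. Then the estimator in Eq.~\eqref{eq:schedule} satisfies
\[
\E\|\bar f_n-f_\rho\|_\rho\le C\left(\Gamma\,\|\fl-f_\rho\|_\rho+\sigma\sqrt{\frac{\Gamma\,\cN(\lambda)}n}\right).
\]
If $\lambda\ge\ell_n$, then $\Gamma\le2$.
\end{theorem}

\subsection{The minimax rate}
Let $\mathcal P(\nu,s,\sigma,B)$ be the class of problems $(X,K,(z_t))$ that satisfy the hypotheses of Theorem~\ref{thm:main} and Eq.~\eqref{eq:sc}. An estimator is any measurable function of $z_1,\dots,z_n$. It may depend on $K$ and on the law of the input sequence.

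\begin{theorem}\label{thm:minimax}
Let $\nu,s\in(0,1]$, $\sigma\in[0,1]$ and $n\ge1$, and let $B$ be any mixing profile. Put
\[
\lambda_*=\max\bigl\{(\sigma^2/n)^{1/(2\nu+s)},\ \ell_n\bigr\}.
\]
Then
\[
c\,\lambda_*^\nu\le\inf_{\hat f}\ \sup_{\mathcal P(\nu,s,\sigma,B)}\E\|\hat f-f_\rho\|_\rho\le C\lambda_*^\nu .
\]
The upper bound is attained by $\bar f_n$ with $\lambda=\lambda_*$. The lower bound already holds for inputs that form a finite Markov chain, with conditionally independent labels.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}.

\begin{remark}
For $B_t=t^{-k}$ and a fixed $\sigma>0$, the minimax rate is
\[
n^{-\nu/(2\nu+s)}+n^{-\nu k/(k+1)} .
\]
Suppose that $2\nu+s>1$. The first term dominates exactly when $k\ge1/(2\nu+s-1)$, and one may then take $\lambda=n^{-1/(2\nu+s)}$, which does not involve $k$. So whenever some estimator has the rate of independent data over the class, the online algorithm has it too, with the tuning for independent data. For $\nu=1$ the threshold is $1/(1+s)<1$. For $\nu=\frac12$ it is $1/s$, which can be arbitrarily large.
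\end{remark}

\begin{remark}
A common way to handle dependence is to keep one observation in every $m$. This cannot give the first term above if $m\to\infty$, since even $n/m$ independent observations leave an error of order at least $(m/n)^{\nu/(2\nu+s)}$.
\end{remark}

In autoregression, where $y_t$ is a function of the next state $x_{t+1}$ of a Markov chain, the noise is centered given the \emph{earlier} observations. Reversing the sample turns this property into Assumption~\ref{as:noise}, and it preserves stationarity and the coefficients $\beta_t$. This proves the following.

\begin{corollary}\label{cor:reverse}
Replace Assumption~\ref{as:noise} by
\begin{equation}\label{eq:mds}
\E[\varepsilon_t\mid z_1,\dots,z_{t-1},x_t]=0,\qquad\E[\varepsilon_t^2\mid z_1,\dots,z_{t-1},x_t]\le\sigma^2 .
\end{equation}
Then Theorems~\ref{thm:main} and~\ref{thm:minimax} remain true, provided that the algorithm reads the sample in the order $z_n,z_{n-1},\dots,z_1$.
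\end{corollary}

Theorem~\ref{thm:barrier} shows that the corollary is false for the original order.

\section{An energy estimate for gradient descent in Hilbert spaces}\label{sec:hilbert}
Let $W$ be a separable Hilbert space and $(\cF_t)_{0\le t\le n}$ a filtration. Fix $\lambda\in[1/n,1]$, and put $\gamma=1/(16n\lambda)$ and $b=\lceil n\lambda\rceil$. Consider
\begin{equation}\label{eq:rec}
w_{t+1}=w_t-\tilde\gamma_tA_tw_t+\gamma h_t,\qquad1\le t\le n.
\end{equation}
Here $w_1$ and $\tilde\gamma_t\in[\gamma,2\gamma]$ are deterministic. The self-adjoint operators $A_t$ and the vectors $h_t$ are $\cF_t$-measurable, and $0\preceq A_t\preceq I$. We call $h_t$ the forcing term. Let $A$ be a deterministic operator with $0\preceq A\preceq I$.

\begin{assumption}\label{as:lower}
There is $\bar\beta\ge0$ with the following property. For $i\ge0$ and $i+b\le t\le n$, there is a random variable $D_{i,t}\ge0$ with $\E D_{i,t}\le\bar\beta$ such that
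\[
\E\bigl[\langle A_tw,w\rangle\mid\cF_i\bigr]\ge\langle Aw,w\rangle-D_{i,t}\|w\|^2
\]
for every square integrable $\cF_i$-measurable $w$.
\end{assumption}

\begin{assumption}\label{as:forcing}
There are constants $\eta,\kappa\ge0$ and random variables $\eta_t\ge0$ with $\E\eta_t^2\le\eta^2$ such that, for all $w\in W$,
\[
|\langle h_t,w\rangle|\le\eta_t\langle A_tw,w\rangle^{1/2}+\kappa\langle(A+\lambda I)w,w\rangle^{1/2}.
\]
\end{assumption}

Suppose that $A_t$ is a fixed function of the $t$-th term of a stationary sequence, that $A=\E A_t$, and that $(\cF_t)$ is the natural filtration. Since $0\le\langle A_tw,w\rangle\le\|w\|^2$, Eq.~\eqref{eq:tv} gives Assumption~\ref{as:lower} with $\bar\beta=\beta_b$. The same holds if the sequence is read backwards.

\begin{theorem}\label{thm:energy}
Under Assumptions~\ref{as:lower} and~\ref{as:forcing}, put $\Gamma=1+\bar\beta/\lambda$ and $S^2=\lambda\|w_1\|^2+\eta^2+\Gamma\kappa^2$. Then
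\begin{gather}
\frac1n\sum_{t=1}^n\E\Bigl[\langle A_tw_t,w_t\rangle+\gamma^{-2}\|w_{t+1}-w_t\|^2\Bigr]\le CS^2,\label{eq:en1}\\
\E\Bigl(\frac1n\sum_{t=1}^n\langle Aw_t,w_t\rangle\Bigr)^{1/2}\le C\sqrt\Gamma\,S.\label{eq:en2}
\end{gather}
\end{theorem}

\begin{proof}
Write $q_t=\langle A_tw_t,w_t\rangle$ and
\begin{gather*}
Q=\frac1n\sum_{t=1}^nq_t,\qquad R=\frac1n\sum_{t=1}^n\langle Aw_t,w_t\rangle,\qquad U=\lambda\max_{t\le n+1}\|w_t\|^2,\\
H=\lambda\|w_1\|^2+\kappa^2+\frac1n\sum_{t=1}^n\eta_t^2,\qquad\cE=U+Q+H.
\end{gather*}
Assumption~\ref{as:forcing} gives $\|h_t\|\le\eta_t+\sqrt2\kappa$. Since $\|w_{t+1}\|\le\|w_t\|+\gamma\|h_t\|$, all these quantities are integrable. We bound $\cE$ in terms of $R$, and then $R$ in terms of $\cE$.

\emph{Step 1.} As $\|A_tw_t\|^2\le q_t$, we have
\begin{equation}\label{eq:inc}
\|w_{t+1}-w_t\|^2\le8\gamma^2(q_t+\eta_t^2+\kappa^2).
\end{equation}
Expand $\|w_{t+1}\|^2$, and use $8\gamma\le\frac12$ and $2\eta_t\sqrt{q_t}\le\frac12q_t+2\eta_t^2$. This gives
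\begin{align*}
\frac{\|w_{t+1}\|^2-\|w_t\|^2}\gamma
&\le-2q_t+2\langle h_t,w_t\rangle+\tfrac12(q_t+\eta_t^2+\kappa^2)\\
&\le-q_t+3\eta_t^2+\kappa^2+2\kappa\sqrt{\langle Aw_t,w_t\rangle+U}.
\end{align*}
Sum over $t\le m$ and divide by $n$. By the concavity of the square root, for $0\le m\le n$,
\[
16\lambda\|w_{m+1}\|^2+\frac1n\sum_{t\le m}q_t\le16H+2\kappa\sqrt{R+U}.
\]
Hence $\cE\le18H+3\kappa\sqrt R+3\kappa\sqrt U$. Since $3\kappa\sqrt U\le\frac12\cE+\frac92H$, we obtain
\begin{equation}\label{eq:step1}
\cE\le45H+6\kappa\sqrt R.
\end{equation}

\emph{Step 2.} Cut $\{1,\dots,n\}$ into consecutive blocks of length $2b$ and a remainder of length less than $2b$. There may be no full block. Note that $b\le2n\lambda$ and $\gamma b\le\frac18$. The remainder contributes at most $2bU/(n\lambda)\le4\cE$ to $R$.

For a full block $J=\{i+1,\dots,i+2b\}$, let $J^+$ be its second half, and put $i(J)=i$ and $w_J=w_{i+1}$. Then $w_J$ is $\cF_{i(J)}$-measurable. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:inc},
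\begin{equation}\label{eq:freeze}
\frac1n\sum_J\sum_{t\in J}\|w_t-w_J\|^2\le(2b)^2\cdot8\gamma^2(Q+H)\le\frac\cE2 .
\end{equation}
Therefore
\[
R\le5\cE+\frac{4b}n\sum_J\langle Aw_J,w_J\rangle .
\]
Define
\[
Y=\frac1n\sum_J\sum_{t\in J^+}\E\bigl[\langle A_tw_J,w_J\rangle\mid\cF_{i(J)}\bigr],\qquad
D=\frac1{n\lambda}\sum_J\sum_{t\in J^+}D_{i(J),t}.
\]
Assumption~\ref{as:lower} gives $\frac bn\sum_J\langle Aw_J,w_J\rangle\le Y+DU$, so that
\[
R\le5\cE+4Y+4D\cE .
\]
We have $\E D\le\bar\beta/\lambda$. From $\langle A_tw_J,w_J\rangle\le2q_t+2\|w_t-w_J\|^2$ and Eq.~\eqref{eq:freeze}, we also have $\E Y\le3\,\E\cE$. The variables $D$ and $\cE$ may be strongly correlated, so we take square roots before taking expectations:
\begin{equation}\label{eq:step2}
\E\sqrt R\le\sqrt{17\,\E\cE}+2\sqrt{\E D\cdot\E\cE}\le5\sqrt{\Gamma\,\E\cE}.
\end{equation}

\emph{Step 3.} Because $\kappa$ is deterministic, Eqs.~\eqref{eq:step1} and~\eqref{eq:step2} give
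\[
\E\cE\le45\,\E H+30\kappa\sqrt{\Gamma\,\E\cE}\le45\,\E H+\tfrac12\E\cE+450\,\Gamma\kappa^2 .
\]
Thus $\E\cE\le CS^2$. Now Eq.~\eqref{eq:en1} follows from Eq.~\eqref{eq:inc}, and Eq.~\eqref{eq:en2} from Eq.~\eqref{eq:step2}.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:minimax}}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Delta=f_\rho-\fl$ and
\[
w_t=\frac tn(f_t-\fl),\qquad\tilde\gamma_t=\gamma\Bigl(1+\frac1t\Bigr),\qquad a_t=\frac{t+1}n\le2,\qquad\xi_t=a_t\varepsilon_tK_{x_t}.
\]
Since $1/n=16\gamma\lambda$, Eqs.~\eqref{eq:alg} and~\eqref{eq:schedule} become
\[
w_{t+1}=(I-\tilde\gamma_tT_{x_t})w_t+\gamma h_t+\gamma\xi_t,\qquad h_t=a_t\Delta(x_t)K_{x_t}-16\lambda\fl .
\]
Write $w_t=v_t+u_t$, where $v_t$ solves this recursion without $\xi_t$ from $v_1=w_1$, and
\begin{equation}\label{eq:u}
u_{t+1}=(I-\tilde\gamma_tT_{x_t})u_t+\gamma\xi_t,\qquad u_1=0.
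\end{equation}
Let $\bar v$ and $\bar u$ be the uniform averages over $1\le t\le n$. As $\bar f_n-\fl=\frac2{n+1}\sum_{t\le n}w_t$,
\begin{equation}\label{eq:split}
\|\bar f_n-f_\rho\|_\rho\le\|\Delta\|_\rho+2\|\bar v\|_\rho+2\|\bar u\|_\rho .
\end{equation}

\emph{The bias.} Apply Theorem~\ref{thm:energy} to $(v_t)$, with $W=\HK$, $A_t=T_{x_t}$, $A=T$, the filtration of the inputs, and $\bar\beta=B_b$. By Eq.~\eqref{eq:euler},
\[
|\langle h_t,f\rangle_K|\le2|\Delta(x_t)|\,|f(x_t)|+16\|\Delta\|_\rho\|f\|_\rho .
\]
So Assumption~\ref{as:forcing} holds with $\eta=2\|\Delta\|_\rho$ and $\kappa=16\|\Delta\|_\rho$. Eq.~\eqref{eq:euler} also gives $\|\fl\|_K\le\|\Delta\|_\rho/\lambda$, whence
\[
\lambda\|v_1\|_K^2\le\frac{\|\Delta\|_\rho^2}{\lambda n^2}\le\|\Delta\|_\rho^2 .
\]
By convexity and Eq.~\eqref{eq:en2},
\begin{equation}\label{eq:bias}
\E\|\bar v\|_\rho\le C\,\Gamma\|\Delta\|_\rho .
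\end{equation}

\emph{The adjoint recursion.} Define Hilbert--Schmidt operators on $\HK$ by
\[
V_n=0,\qquad V_{t-1}=(I-\tilde\gamma_tT_{x_t})V_t+\gamma T^{1/2},\qquad t=n,\dots,1 .
\]
Then $V_t$ is a function of $x_{t+1},\dots,x_n$, and its operator norm is at most $\gamma n\le1/\lambda$. Eq.~\eqref{eq:u} gives
\[
V_t^*u_{t+1}-V_{t-1}^*u_t=\gamma\bigl(V_t^*\xi_t-T^{1/2}u_t\bigr).
\]
The left side sums to zero over $1\le t\le n$. Hence
\begin{equation}\label{eq:dual}
\|\bar u\|_\rho=\|T^{1/2}\bar u\|_K=\Bigl\|\frac1n\sum_{t=1}^nV_t^*\xi_t\Bigr\|_K .
\end{equation}
This identity holds for any forcing terms $\xi_t$ in Eq.~\eqref{eq:u}.

The sequence $V_n,V_{n-1},\dots,V_0$ solves Eq.~\eqref{eq:rec} in the space of Hilbert--Schmidt operators, driven by $x_n,x_{n-1},\dots,x_1$. The random operators are the left multiplications by $T_{x_t}$, and $A$ is left multiplication by $T$. Assumption~\ref{as:lower} holds with $\bar\beta=B_b$, by Eq.~\eqref{eq:tv} in reversed time. The forcing term is $T^{1/2}$, and
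\begin{align*}
|\langle T^{1/2},V\rangle_{\HS}|&\le\|(T+\lambda I)^{-1/2}T^{1/2}\|_{\HS}\,\|(T+\lambda I)^{1/2}V\|_{\HS}\\
&=\sqrt{\cN(\lambda)}\,\langle(T+\lambda I)V,V\rangle_{\HS}^{1/2}.
\end{align*}
So Assumption~\ref{as:forcing} holds with $\eta=0$ and $\kappa^2=\cN(\lambda)$. As $\langle T_xV,V\rangle_{\HS}=\|V^*K_x\|_K^2$, Eq.~\eqref{eq:en1} reads
\begin{equation}\label{eq:adj}
\frac1n\sum_{t=1}^n\E\Bigl[\|V_t^*K_{x_t}\|_K^2+\gamma^{-2}\|V_{t-1}-V_t\|_{\HS}^2\Bigr]\le C\,\Gamma\cN(\lambda).
\end{equation}

\emph{The variance.} We now use Assumption~\ref{as:noise}, for the first time. For $t<t'$, both $V_t^*K_{x_t}$ and $V_{t'}^*\xi_{t'}$ are functions of $x_t,z_{t+1},\dots,z_n$. The terms of the sum in Eq.~\eqref{eq:dual} are therefore orthogonal in $L^2$, and
\[
\E\|\bar u\|_\rho^2\le\frac{4\sigma^2}{n^2}\sum_{t=1}^n\E\|V_t^*K_{x_t}\|_K^2\le C\sigma^2\,\frac{\Gamma\cN(\lambda)}n .
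\]
Together with Eqs.~\eqref{eq:split} and~\eqref{eq:bias}, this proves the bound. Finally, if $\lambda\ge\ell_n$, there is $m\le n\lambda$ with $B_m\le\lambda$. Then $B_b\le\lambda$ and $\Gamma\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We have $\ell_n\le\lambda_*\le1$ and $\sigma^2\lambda_*^{-s}/n\le\lambda_*^{2\nu}$. So the upper bound follows from Theorem~\ref{thm:main}. For the lower bound we treat the two terms in $\lambda_*$ separately.

\emph{The floor.} Put $B_0=1$, and let $m$ be the largest integer in $\{1,\dots,n\}$ with $B_{m-1}\ge m/n$. Then $B_m\le(m+1)/n$, so $\ell_n\le2m/n$. Let $(\zeta_t)$ be independent Bernoulli variables with mean $1/(2n)$, and let
\[
x_t=(\zeta_{t-m+1},\dots,\zeta_t)\in X=\{0,1\}^m .
\]
This is a stationary Markov chain. The set $F=X\setminus\{0\}$ has measure $p\in[\frac m{4n},\frac m{2n}]$.

For $t\ge m$ we have $\beta_t=0$. For $t<m$, both the law of $(x_0,x_t)$ and $\mu\otimes\mu$ give mass at least $1-2p$ to $(0,0)$. Hence $\beta_t\le2p\le m/n\le B_t$, and the chain has profile $B$.

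Take $K(x,x')=\mathbf 1_F(x)\mathbf 1_F(x')$, whose only nonzero eigenvalue is $p$. The two functions $f_\pm=\pm p^{\nu-1/2}\mathbf 1_F$ satisfy Eq.~\eqref{eq:sc}, and $\|f_+-f_-\|_\rho=2p^\nu$. Use noiseless labels. With probability
\[
\Bigl(1-\frac1{2n}\Bigr)^{n+m-1}\ge\Bigl(1-\frac1{2n}\Bigr)^{2n-1}\ge\frac1e
\]
the chain avoids $F$ at times $1,\dots,n$, and the two samples then coincide. So every estimator has expected error at least $p^\nu/e\ge\ell_n^\nu/(8e)$ on one of the two problems.

\emph{The noise.} This part is the usual argument for independent data. We may assume that $\lambda=(\sigma^2/n)^{1/(2\nu+s)}\ge1/n$, since otherwise $\lambda_*=\ell_n$. Let $d=\lfloor\lambda^{-s}\rfloor$, let the inputs be independent and uniform on $\{1,\dots,d\}$, and put $K(i,j)=\lambda d\,\mathbf 1_{i=j}\le1$. Then $T_{K,\mu}=\lambda I$ and $\cN(u)=d\lambda/(\lambda+u)\le u^{-s}$.

For $\omega\in\{-1,1\}^d$ let $f_\omega(i)=\frac12\lambda^\nu\omega_i$, which satisfies the source condition. Since $\lambda^{2\nu}=\sigma^2\lambda^{-s}/n\le\sigma^2$, we can draw the labels from $\{-\sigma,\sigma\}$ with conditional mean $f_\omega$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the samples is at most
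\[
\frac nd\cdot\frac43\cdot\frac{\lambda^{2\nu}}{\sigma^2}\le\frac83 .
\]
Here we bounded the divergence of one label by its $\chi^2$ divergence. We also have $\|\hat f-f_\omega\|_\rho\ge\frac1d\sum_i|\hat f(i)-f_\omega(i)|$. Assouad's lemma \cite[Theorem~2.12]{Tsybakov} shows that, for some $\omega$, the expected number of wrong signs of $\hat f$ is at least $cd$. The expected error is then at least $c\lambda^\nu$.
\end{proof}

\section{Learning rates for general Markov chains}\label{sec:general}
We now drop Assumption~\ref{as:noise} and assume, as in \cite{RS1}, that the labels are bounded and that the pairs $z_t$ are mixing. A new term appears in the upper bound.

\begin{theorem}\label{thm:general}
Let $(z_t)$ be strictly stationary with profile $B$, and let $|y_t|\le M$. For $\lambda\in[\ell_n,1]$, the estimator in Eq.~\eqref{eq:schedule} satisfies
\[
\E\|\bar f_n-f_\rho\|_\rho\le C\Bigl(\|\fl-f_\rho\|_\rho+M\sqrt{\ell_n\cN(\lambda)}+\frac{M\ell_n}\lambda\Bigr).
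\]
\end{theorem}

\begin{proof}
Eqs.~\eqref{eq:split}--\eqref{eq:adj} remain valid with $\Gamma\le2$, so we only have to bound $\E\|\bar u\|_\rho$. Choose $m$ with $\max\{m/n,B_m\}=\ell_n$. Then $\gamma m\le\ell_n/\lambda\le1$. Each $\xi_t$ is a centered function of $z_t$ with $\|\xi_t\|_K\le4M$.

We delay the noise by $m$ steps. Put $\xi_t=0$ for $t\le0$ and $d_t=\gamma\sum_{j=1}^m\xi_{t-j}$, so that $\|d_t\|_K\le4M\ell_n/\lambda$. By Eq.~\eqref{eq:u},
\[
u_{t+1}-d_{t+1}=(I-\tilde\gamma_tT_{x_t})(u_t-d_t)-\tilde\gamma_td_t(x_t)K_{x_t}+\gamma\xi_{t-m}.
\]
Thus $u_t=d_t+u_t'+u_t''$, where $u'$ and $u''$ start from zero and are driven by the last two terms, respectively. Apply Theorem~\ref{thm:energy} to $u'$ with the filtration of $(z_t)$, $\kappa=0$ and $\eta=8M\ell_n/\lambda$. It follows that $d$ and $u'$ together contribute at most $CM\ell_n/\lambda$ to $\E\|\bar u\|_\rho$.

By Eq.~\eqref{eq:dual}, the average of $u''$ has norm $\|\frac1n\sum_{t=m+1}^n\Xi_t\|_K$, where $\Xi_t=V_t^*\xi_{t-m}$. Let $\cG_t=\sigma(z_{t+1},\dots,z_n)$. The operator $V_t$ is $\cG_t$-measurable with norm at most $1/\lambda$, so Eq.~\eqref{eq:tv} gives
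\[
\E\bigl\|\E[\Xi_t\mid\cG_t]\bigr\|_K\le8MB_m/\lambda\le8M\ell_n/\lambda .
\]
The variable $\Xi_t-\E[\Xi_t\mid\cG_t]$ is $\cG_{t-m-1}$-measurable. Two such variables are therefore orthogonal when their indices differ by more than $m$. Moreover,
\[
\|\Xi_t\|_K\le4M\bigl(\|V_{t-m}^*K_{x_{t-m}}\|_K+\|V_t-V_{t-m}\|_{\HS}\bigr).
\]
By Eq.~\eqref{eq:adj}, $\sum_t\E\|\Xi_t\|_K^2\le CM^2(1+\gamma^2m^2)\,n\,\cN(\lambda)$. Hence
\[
\E\Bigl\|\frac1n\sum_{t=m+1}^n\bigl(\Xi_t-\E[\Xi_t\mid\cG_t]\bigr)\Bigr\|_K^2\le\frac{2m+1}{n^2}\sum_t\E\|\Xi_t\|_K^2\le CM^2\ell_n\cN(\lambda).\qedhere
\]
\end{proof}

The last term in Theorem~\ref{thm:general} is proportional to the step size. We show next that no other tuning avoids its effect on the rate.

\begin{definition}
An \textbf{admissible run} is Eq.~\eqref{eq:alg} with deterministic parameters satisfying
\[
\gamma_1\ge\gamma_2\ge\dots\ge0,\qquad\lambda_t\ge0,\qquad\gamma_t(1+\lambda_t)\le1 .
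\]
Its output is $\hat f=\sum_{t=1}^{n+1}\omega_tf_t$, with deterministic weights $\omega_t\ge0$ of sum one. All parameters may depend on $n$.
\end{definition}

This covers the last iterate, tail averaging, the step sizes of \cite{RS1,SY}, and Eq.~\eqref{eq:schedule}.

\begin{theorem}\label{thm:barrier}
Let $\nu\in(0,1]$. Each problem below has independent uniform inputs on $[0,1]$ and labels in $[-1,1]$, and satisfies Eq.~\eqref{eq:mds} with $\sigma=1$. Its pairs $(z_t)$ form a strictly stationary Markov chain with $\phi_t=0$ for $t\ge2$.
\begin{enumerate}[(a)]
\item For every $n$ there is a problem satisfying Eq.~\eqref{eq:sc} for all $s\in(0,1]$ on which every admissible run has
\[
\E\|\hat f-f_\rho\|_\rho\ge\tfrac1{24}\,n^{-\nu/(\nu+1)} .
\]
\item There is one problem, satisfying the source condition and $\cN(\lambda)\le C\log(2/\lambda)$ for $\lambda\le1$, on which every admissible run has
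\[
\E\|\hat f-f_\rho\|_\rho\ge c\,n^{-\nu/(\nu+1)}(\log n)^{-2}\qquad\text{for every }n\ge2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\alpha_j,\theta_j\ge0$ for $j\ge1$, with $\sum_j\alpha_j\le\frac14$ and $\sum_j\theta_j\le\frac13$. Put $\alpha_0=1-2\sum_{j\ge1}\alpha_j\ge\frac12$ and
\[
K(x,x')=\alpha_0+2\sum_{j\ge1}\alpha_j\cos2\pi j(x-x'),\qquad e_j(x)=\sqrt2\cos2\pi jx .
\]
Then $K(x,x)=1$, $T_{K,\mu}1=\alpha_0$ and $T_{K,\mu}e_j=\alpha_je_j$. Define
\[
g=\sum_{j\ge1}\theta_je_j,\qquad f_\rho=T_{K,\mu}^\nu g,\qquad y_t=f_\rho(x_t)+g(x_{t+1}).
\]
We have $|y_t|\le2\sqrt2/3<1$. As $g$ has mean zero, $f_\rho$ is the regression function and Eq.~\eqref{eq:mds} holds. The observations up to time $t$ generate the same $\sigma$-field as $(x_i)_{i\le t}$ and $g(x_{t+1})$. The conditional law of $z_{t+1}$ therefore depends only on $g(x_{t+1})=y_t-f_\rho(x_t)$, so $(z_t)$ is a Markov chain. The variables $(z_i)_{i\le0}$ and $(z_i)_{i\ge2}$ involve disjoint sets of inputs, so $\phi_2=0$.

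Fix $j\ge1$ with $\alpha_j>0$, and let $c_t=\E\langle f_t,e_j\rangle_\rho$. Since $\langle K_x,e_j\rangle_\rho=\alpha_je_j(x)$, Eq.~\eqref{eq:alg} gives
\[
c_{t+1}=(1-\gamma_t\lambda_t)c_t+\alpha_j\gamma_t\bigl(\theta_j\alpha_j^\nu-\E[f_t(x_t)e_j(x_t)]\bigr).
\]
For $t\ge2$ we can write
\[
f_t=\tilde f_t+\gamma_{t-1}\,g(x_t)\,K_{x_{t-1}},
\]
where $\tilde f_t$ is a function of $x_1,\dots,x_{t-1}$. Thus $\E\tilde f_t=\E f_t$. Integrating $K(x_{t-1},x_t)$ over $x_{t-1}$ gives $\alpha_0$, and so
\[
\E[f_t(x_t)e_j(x_t)]=c_t+\alpha_0\theta_j\gamma_{t-1}.
\]
With $\gamma_0=0$ this also holds for $t=1$. We arrive at the exact recursion
\[
c_{t+1}=\bigl(1-\gamma_t(\lambda_t+\alpha_j)\bigr)c_t+\alpha_j\gamma_t\,\theta_j\bigl(\alpha_j^\nu-\alpha_0\gamma_{t-1}\bigr),\qquad c_1=0 .
\]
Hence $\E\langle\hat f,e_j\rangle_\rho=\theta_j\sum_{t=1}^np_t(\alpha_j^\nu-\alpha_0\gamma_{t-1})$, where
\[
p_t=\alpha_j\gamma_t\sum_{i>t}\omega_i\prod_{t<l<i}\bigl(1-\gamma_l(\lambda_l+\alpha_j)\bigr)\in[0,\alpha_j\gamma_t].
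\]
Bounding each factor by $1-\gamma_l\alpha_j$ and telescoping shows that $G=\sum_tp_t\le1$. Consequently
\[
\E\|\hat f-f_\rho\|_\rho\ge\E\langle f_\rho-\hat f,e_j\rangle_\rho=\theta_j\Bigl(\alpha_j^\nu(1-G)+\alpha_0\sum_{t=2}^np_t\gamma_{t-1}\Bigr),
\]
and both terms are nonnegative.

If $G\le\frac12$, the first term in the parentheses is at least $\alpha_j^\nu/2$. Otherwise $\sum_{t\ge2}p_t\ge\frac14$, because $p_1\le\alpha_j\le\frac14$. The steps are monotone, so $\gamma_{t-1}\ge\gamma_t\ge p_t/\alpha_j$ for $t\ge2$. This gives
\[
\sum_{t=2}^np_t\gamma_{t-1}\ge\frac1{\alpha_j}\sum_{t=2}^np_t^2\ge\frac1{16\,\alpha_jn}.
\]
In both cases
\[
\E\|\hat f-f_\rho\|_\rho\ge\theta_j\min\Bigl\{\frac{\alpha_j^\nu}2,\ \frac1{32\,\alpha_jn}\Bigr\}.
\]

For (a), take $\theta_1=\frac13$, $\alpha_1=\frac14n^{-1/(\nu+1)}$, and $\alpha_j=\theta_j=0$ for $j\ge2$. The kernel has rank three, so $\cN(\lambda)\le3$. For (b), take $\alpha_j=2^{-j-2}$ and $\theta_j=1/(5j^2)$, and use the bound with $j=\lceil(\log_2n)/(\nu+1)\rceil$.
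\end{proof}

The two theorems determine the exponent of the algorithm in the main setting of \cite{RS1}.

\begin{corollary}\label{cor:exponent}
Let $\mathcal M$ be the class of problems satisfying Eq.~\eqref{eq:sc} in which $(z_t)$ is a strictly stationary Markov chain with $|y_t|\le1$ and $\phi_t\le2^{1-t}$. Put $\tau=\max\{2\nu+s,\nu+1\}$. Then, for $n\ge2$,
\[
c\,n^{-\nu/\tau}\le\inf_{\text{admissible runs}}\ \sup_{\mathcal M}\ \E\|\hat f-f_\rho\|_\rho\le C\Bigl(\frac{\log n}n\Bigr)^{\nu/\tau}.
\]
\end{corollary}

\begin{proof}
The profile $B_t=2^{1-t}$ has $\ell_n\le Cn^{-1}\log n$. The upper bound is Theorem~\ref{thm:general} with $\lambda=\ell_n^{1/\tau}$. If $\tau=\nu+1$, the lower bound is Theorem~\ref{thm:barrier}(a). If $\tau=2\nu+s$, it is the noise part of the proof of Theorem~\ref{thm:minimax} with $\sigma=1$.
\end{proof}

\begin{remark}
On independent data the same algorithm has exponent $\nu/\max\{2\nu+s,1\}$, by Theorem~\ref{thm:minimax}. Exponential mixing therefore preserves the exponent if and only if $\nu+s\ge1$. This is consistent with \cite{RS1}, where $\lambda$ is fixed. Monotonicity of the steps cannot be dropped, since setting every second step to zero would turn the data of Theorem~\ref{thm:barrier} into an independent sample.
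\end{remark}

\begin{remark}
Take the problem of Theorem~\ref{thm:barrier}(b) with $\nu=\frac12$. Every admissible run has error at least $cn^{-1/3}(\log n)^{-2}$. By Corollary~\ref{cor:reverse} with $\lambda=1/n$, the same recursion on the same data in reverse order has error at most $C\sqrt{n^{-1}\log n}$.
\end{remark}

\section{Examples}\label{sec:examples}
\subsection{Copula-based Markov chains}
Consider the model of \cite[Section~9]{RS1}. The inputs form a stationary Markov chain on $[0,1]$ with uniform marginals, the absolutely continuous part of its copula has density at least $c_0>0$, and $y_t=f_\rho(x_t)$. The transition kernel and all its powers dominate $c_0\mu$. So Assumption~\ref{as:lower} holds for $A_t=T_{x_t}$ with $A=c_0T$ and $\bar\beta=0$.

The bias estimate in Section~\ref{sec:proofs} now applies with $\kappa=16\|\Delta\|_\rho/\sqrt{c_0}$, and there is no variance term. Under the source condition, the choice $\lambda=1/n$ gives
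\[
\E\|\bar f_n-f_\rho\|_\rho\le Cc_0^{-1}n^{-\nu}.
\]
By Theorem~\ref{thm:minimax}, this is the minimax order for independent noiseless data.

\subsection{Sobolev regression}
The floor also appears for a fixed classical kernel. Let $\HK$ be the Sobolev space $H^r([0,1]^d)$ with $r>d/2$, and let $\|f_\rho\|_K\le1$. Let the inputs have an arbitrary marginal law and satisfy $\beta_t\le t^{-k}$, and let the labels be conditionally independent with a fixed noise level $\sigma>0$. Constants may now depend on $r$, $d$, $k$ and $\sigma$.

We have $\|\fl-f_\rho\|_\rho\le\sqrt\lambda$. The entropy bound for Sobolev balls gives $\cN(\lambda)=\mathcal O(\lambda^{-d/(2r)})$ uniformly in $\mu$; see \cite{SHS}. Theorem~\ref{thm:main} therefore yields the rate
\[
n^{-r/(2r+d)}+n^{-k/(2k+2)} .
\]
The first term is the classical lower bound for independent data \cite{Stone}. For the second, take $h$ in the unit ball that vanishes at one point and equals a nonzero constant on an open set. In the chain from the proof of Theorem~\ref{thm:minimax}, place the state $0$ at that point and the other states at distinct points of the open set. With $f_\pm=\pm h$, the same argument gives a lower bound of order $\sqrt{\ell_n}$. Hence the classical rate holds uniformly over these input sequences if and only if $k\ge2r/d$.

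\section{Conclusion}
For $\beta$-mixing inputs with conditionally independent labels, the worst-case cost of dependence is described by the single number $\ell_n$. The averaged online regularized algorithm is minimax optimal in this model at every mixing rate and noise level. When the noise influences later inputs, the algorithm can lose a power of the sample size even under exponential mixing, and Corollary~\ref{cor:exponent} gives the exact exponent. For martingale difference noise, a backward pass is again optimal.

Our bounds concern the expected distance to $f_\rho$, so they give confidence statements only through Markov's inequality. When the floor dominates, the optimal tuning uses an upper bound on the mixing coefficients. We do not claim that Theorem~\ref{thm:general} is sharp for polynomially decaying coefficients.

\end{document}
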